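\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Towards a sharp boundary for gradient leakage:\\ Parameter counting decides when a gradient determines its batch}
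\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest batch that is determined by one gradient of a randomly initialized ReLU neural network (NN), for unit-norm inputs and the square loss. For a two-layer NN of width $m$ and inputs separated by a fixed angle, we prove a sharp threshold at batch size $B=m$. If $B\le(1-\vep)m$, each batch is determined with high probability, and it can be recovered in polynomial time from polynomially many bits of the gradient. If $B\ge(1+\vep)m$, almost every batch shares its gradient with infinitely many others. The threshold does not depend on the input dimension $n$, which may be far smaller than $B$. This answers a question of Wang, Lee and Lei for ReLU networks with a trainable bias. For deeper networks we show that the width is no longer a barrier: generic separated batches remain determined up to size $m(m+n)/(n\ln^{3/2}m)$, up to a constant. At fixed depth this is optimal apart from the logarithm. The proofs build on the one-sample exchange argument used by Chen, Yi and Yang to explain low-rank bias.
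\end{abstract}

\section{Introduction}

Let $\phi_\theta$ be a neural network on $\R^n$ and let $\Scal=((x_i,y_i))_{i\in[B]}$ be a batch of $B$ samples. In federated learning, a client keeps $\Scal$ private and reports
\begin{equation}\label{eqn:grad}
\nabla\Lcal_\Scal(\theta),\qquad \Lcal_\Scal(\theta)\coloneqq\frac1{2B}\sum_{i=1}^B|\phi_\theta(x_i)-y_i|^2 .
\end{equation}
Gradient inversion is the problem of finding $\Scal$ from $\theta$ and $\nabla\Lcal_\Scal(\theta)$. A single sample can be read off the gradient \citep{phong}, and small batches can be found by optimization \citep{zhu,geiping}. The usual defense is to average over a larger batch, so one would like to know how large is large enough.

A batch has about $nB$ unknowns, and a network with $P$ parameters supplies $P$ equations. Parameter counting therefore predicts a transition at
\begin{equation}\label{eqn:count}
B\approx P/n ,
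\end{equation}
which is $B\approx m$ for a two-layer NN of width $m$. The equations are nonlinear and discontinuous, so the count alone does not imply uniqueness. \citet{wang} gave a provable attack that requires $m\gg n$ and linearly independent inputs. In their Section 7.2 they note the gap to the prediction $m\gg B$ and ask for the true dependence of the width on $B$ and $n$. They also ask how depth can be exploited.

Our starting point comes from a different subject. To prove that weight decay induces low rank, \citet{chen} combine two facts: each sample contributes a rank-one matrix to the gradient, and two batches that differ in one sample have all other contributions in common. Subtraction then turns information about \emph{all} batch sums into information about single samples. We observe only one batch. However, each ReLU neuron reports a sum over its own sub-batch, namely the samples that activate it, and a small rotation of the neuron moves one sample in or out. We show that about $B$ of these sub-batches already do the work of all of them.

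\begin{table}[htbp]
\centering\footnotesize
\caption{Guarantees for recovering a batch from one gradient. Here $m$ is the width and $n$ is the input dimension. In the row of \citet{wang}, the width and error bounds also hide powers of $B$.}
\label{tab:related}
\begin{tabular}{p{2.8cm}|p{2.9cm}|p{3.5cm}|p{2.2cm}|p{2cm}}
\hline
Paper & Inputs & Size condition & Result & Time\\\hline
\citet{phong} & Arbitrary & $B=1$ & Exact & Polynomial\\\hline
\citet{wang} & Unit norm, linearly independent & $B\le\tilde O(n^{1/4})$, $m\ge\tilde\Omega(n)$ & Error $\tilde O(\sqrt{n/m})$ & Polynomial\\\hline
\citet{spear} & Linearly independent & $B\le\min(m,n)$ & Exact & Exponential\\\hline
\textbf{This paper}, two layers & Unit norm, separated & $B\le(1-\vep)m$, sharp & Exact & Polynomial\\\hline
\textbf{This paper}, deep & Unit norm, separated, generic & $B\le c\,\frac{m(m+n)}{n\ln^{3/2}m}$ & Uniqueness & No claim\\\hline
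\end{tabular}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item \textbf{A sharp threshold for two-layer networks.} Theorem \ref{thm:threshold} shows that \eqref{eqn:count} holds with constant one. Below the threshold, the labels are arbitrary and the inputs need only be pairwise separated. Recovery takes polynomial time all the way up to the threshold.
\item \textbf{Deep networks determine batches larger than their width.} Theorem \ref{thm:deep} establishes \eqref{eqn:count} at every fixed depth, up to a factor $O(\ln^{3/2}m)$. The batch may be much larger than every layer, so that no gradient matrix need be of low rank.
\item \textbf{Activation patterns reach full rank as early as possible.} Theorem \ref{thm:rank}(b) shows that $(1+o(1))B$ Gaussian neurons produce an activation matrix of rank $B$ on any $B$ separated inputs, although the activations of a neuron may be strongly dependent.
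\end{itemize}

\subsection{Discussion of related works}

Table \ref{tab:related} lists the closest guarantees. \citet{wang} estimate a moment tensor and decompose it. Their method covers many activations, but it is approximate and needs $B\le n$. \citet{spear} and \citet{spearpp} factor the first-layer gradient and search for a sparse factor. Their attacks apply to deep classifiers and work in practice, but they also need $B\le\min(m,n)$. \citet{pan} recover samples that activate some neurons exclusively. They and \citet{suliman} also construct distinct batches with equal gradients. Our impossibility statement is the standard dimension count. The new point is that this count is attained.

\citet{li} relate gradient inversion to the hidden subset sum problem and apply the attacks of \citet{ns} and \citet{cg}. The first step of our algorithm is the orthogonal lattice step of \citet{ns}. Lattice reduction has also been used to learn from noiseless real data, for example by \citet{szb}. \citet{cg} then linearize the condition that the hidden coefficients are binary and finish with an eigenvector computation. This gives one equation per subset sum, so about $B^2/2$ sums are needed. We use instead a quadratic condition on the samples. It gives one equation per \emph{pair} of neurons, which is why $B$ neurons suffice.

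The exchange of one sample is taken from \citet{chen}; see also \citet{xu}. Crossing one hyperplane at a time is also how \citet{du} prove that the limiting ReLU kernel is positive definite. \citet{becchetti} give dimension-free widths at which Gaussian random features on separated data have full rank. Theorem \ref{thm:rank}(a) is a bound of this kind, and we claim no novelty for it. To our knowledge the constant one in part (b) is new. Its main ingredient replaces the subspace lemma of \citet{odlyzko}, which needs independent signs. In the deep case we use the rescaling of \citet{barthe} and \citet{forster}, and the known device of bounding a kernel by its diagonally dominant Taylor tail, as in \citet{becchetti}.

\section{Full rank of the activation matrix}
\subsection{Setup}

Samples lie in $\Zcal=\mathbb S^{n-1}\times\R$ with $n\ge2$. ``Almost every batch'' refers to the product of surface and Lebesgue measures on $\Zcal^B$. We first consider the two-layer NN
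\begin{equation}\label{eqn:2layer}
\phi_\theta(x)=U\sigma(Vx+b),\qquad U\in\R^{1\times m},\quad V\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
where $\sigma$ is the ReLU and $\sigma'(0)=0$. All three parameters are trainable. The entries are independent, with law $N(0,1)$ in $U$ and $V$ and law $N(0,\beta^2)$ in $b$, for some $\beta\in[0,1]$. The choice $\beta=0$ gives zero initial bias. Rescaling a layer amounts to rescaling the labels, so other variances are covered. A known weight decay term can be subtracted from the gradient, so we omit it.

Put $\hat x_i=(x_i,\beta)$ and $a_i=\hat x_i/\|\hat x_i\|$. The preactivation of neuron $j$ on sample $i$ is $w_j\cdot\hat x_i$, where $w_1,\dots,w_m$ are independent standard Gaussian vectors in $\R^{n+1}$. Define
\[
d(w)\coloneqq\big(\mathbf 1[w\cdot a_i>0]\big)_{i\in[B]} .
\]
The \emph{activation matrix} $D\in\{0,1\}^{m\times B}$ has rows $d(w_1),\dots,d(w_m)$.

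Let $r_i=\phi_\theta(x_i)-y_i$ and $z_i=r_i(x_i,1)$, and let $Z\in\R^{B\times(n+1)}$ have rows $z_i$. If $u_j$ and $v_j$ denote the weights of neuron $j$, then
\begin{equation}\label{eqn:factor}
\frac{\partial\Lcal_\Scal}{\partial(v_j,b_j)}=\frac{u_j}{B}\,g_j,\qquad
\frac{\partial\Lcal_\Scal}{\partial u_j}=\frac1B(v_j,b_j)\cdot g_j,\qquad
g_j\coloneqq\sum_{i=1}^BD_{ji}z_i .
\end{equation}
Almost surely, then, knowing the gradient is the same as knowing $DZ$.

\begin{assumption}\label{assump:sep}
The batch is $\Delta$-separated for some $\Delta\in(0,1]$, meaning that $1-(a_i\cdot a_k)^2\ge\Delta^2$ for all $i\ne k$.
\end{assumption}

For fixed $\Delta<1$ and $\beta=0$, this allows $B$ to be exponential in $n$. For $\beta=1$ it holds whenever the inputs are at distance at least $2\Delta$ from each other.

\subsection{Exchanging samples between neurons}

\subsubsection{Exchange of one sample}

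If two sub-batches differ in sample $i$ alone and $c_i\neq0$, then the sums of $c$ over them cannot both vanish. Two nearby neurons produce such a pair with a probability that does not decay with $B$.

\begin{lemma}\label{lem:one}
Under Assumption \ref{assump:sep}, every nonzero $c\in\R^B$ satisfies $\Pbb(c\cdot d(w)\ne0)\ge\Delta/22$, where $w$ is standard Gaussian.
\end{lemma}

Hence a fixed fraction of the neurons raise the rank of $D$ until it is full. For a sharp threshold, almost all of them must do so.

\subsubsection{Exchange of many samples}

We now rotate the neuron further, so that many samples are exchanged. The first lemma ensures that some sample is close enough to the boundary of the neuron to move.

\begin{lemma}\label{lem:slab}
For all $\Delta,\eta\in(0,1]$ there are $K$ and $N_0$ such that any $N\ge N_0$ unit vectors $a_i$ that are $\Delta$-separated, in any dimension, satisfy
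\[
\Pbb\Big(\min_i|w\cdot a_i|>K/N\Big)\le\eta .
\]
\end{lemma}

The exchanged samples might cancel against one vector $c$. They are unlikely to cancel against a whole subspace of large dimension.

\begin{lemma}\label{lem:many}
For all $\Delta,\alpha,\eta\in(0,1]$ there is $B_0$ with the following property. If $B\ge B_0$ and Assumption \ref{assump:sep} holds, then every subspace $\Kcal\subset\R^B$ with $\dim\Kcal\ge\alpha B$ satisfies $\Pbb(d(w)\perp\Kcal)\le\eta$.
\end{lemma}

\begin{theorem}\label{thm:rank}
Let Assumption \ref{assump:sep} hold.
\begin{enumerate}
\item[(a)] If $B\le\Delta m/44$, then $\Pbb(\rank D<B)\le e^{-\Delta m/176}$.
\item[(b)] For each $\vep\in(0,1)$ there are $c>0$ and $m_0$, depending only on $\Delta$ and $\vep$, such that $\Pbb(\rank D<B)\le e^{-cm}$ whenever $m\ge m_0$ and $B\le(1-\vep)m$.
\end{enumerate}
\end{theorem}

\section{Gradient Leakage Analysis}
\subsection{Preliminaries}

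\begin{definition}[Determined batch]
A batch $\Scal\in\Zcal^B$ is \emph{determined} at $\theta$ if every $\Scal'\in\Zcal^B$ with $\nabla\Lcal_{\Scal'}(\theta)=\nabla\Lcal_\Scal(\theta)$ is a reordering of $\Scal$. The batch $\Scal'$ need not be separated.
\end{definition}

We use two published results.

\begin{theorem}[Theorem 8 in \citet{cw}]\label{thm:cw}
There is an absolute constant $C$ such that every nonzero polynomial $Q$ of degree at most four in independent standard Gaussian variables satisfies $\Pbb(|Q|\le\gamma)\le C(\gamma/\|Q\|_{L^2})^{1/4}$ for all $\gamma>0$.
\end{theorem}

\begin{theorem}[\citet{lll}]\label{thm:lll}
Given a basis of an integer lattice of rank $N$, one can compute in polynomial time a basis $\mathbf b_1,\dots,\mathbf b_N$ whose Gram--Schmidt vectors satisfy $\|\mathbf b_j\|\le2^{(N-1)/2}\|\mathbf b_k^\ast\|$ for all $j\le k$. Univariate rational polynomials can be factored in polynomial time.
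\end{theorem}

The following standard consequence finds integer relations among real numbers.

\begin{lemma}\label{lem:relation}
Let $\xi\in\R^N$, $H\ge1$ and $\gamma\in(0,1)$. Given $\xi$ to $O(N+\ln(H/\gamma))$ binary places, one can compute in polynomial time a list of vectors $c\in\Z^N$ such that:
\begin{enumerate}
\item[(i)] each listed vector has $\|c\|\le2^NH$ and $|c\cdot\xi|<\gamma$;
\item[(ii)] their span contains every $c\in\Z^N$ with $\|c\|\le H$ and $c\cdot\xi=0$.
\end{enumerate}
\end{lemma}

\subsection{Gradient leakage of a two-layer NN}

Full rank would give $Z$ from $DZ$ if $D$ were known. But $D$ depends on the unknown batch, and for $B>n+1$ the matrix $DZ$ does not even have the same column space as $D$. We use two further facts. The first is that each $z_i$ lies on the cone
\[
\Ccal=\{z\in\R^{n+1}:q(z,z)=0\},\qquad q(z,z')\coloneqq z^\top\Lambda z',\qquad\Lambda\coloneqq\diag(-1,\dots,-1,1),
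\]
while $q(z_i,z_k)=r_ir_k(1-x_i\cdot x_k)$. The second is that random initialization rules out accidental integer relations.

For an integer $R\ge1$, call $\theta$ \emph{$(R,\gamma)$-generic} if
\begin{equation}\label{eqn:generic}
\Big|\sum_ic_ir_i\Big|\ge\gamma\qquad\text{and}\qquad\Big|\sum_{i<k}A_{ik}\,q(z_i,z_k)\Big|\ge\gamma
\end{equation}
for all nonzero integer arrays $(c_i)$ and $(A_{ik})_{i<k}$ with entries in $[-R,R]$.

\begin{lemma}\label{lem:generic}
Under Assumption \ref{assump:sep}, for an absolute constant $C$,
\[
\Pbb\big(\rank D=B\text{ and $\theta$ is not $(R,\gamma)$-generic}\big)\le C\,2^{mB}(2R+1)^{B^2}\big((B!)^2\gamma/\Delta^3\big)^{1/4}.
\]
In particular, almost surely on the event $\rank D=B$, neither sum in \eqref{eqn:generic} vanishes for any nonzero rational array.
\end{lemma}

\begin{proposition}\label{prop:unique}
Fix a batch satisfying Assumption \ref{assump:sep}. Almost surely on the event $\rank D=B$, the batch is determined.
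\end{proposition}

The proof can be made effective.

\begin{proposition}\label{prop:alg}
Fix a batch satisfying Assumption \ref{assump:sep} with $|y_i|\le Y$, where $Y\ge1$. Let $\delta\in(0,1)$ and $t\in\mathbb N$, and put $\Xi=m+n+\ln(Y/(\Delta\delta))$. There is a deterministic algorithm that receives $B,\Delta,Y,\delta,t$, reads $\theta$ and $\nabla\Lcal_\Scal(\theta)$ to $t+\mathrm{poly}(\Xi)$ binary places, and runs in time $\mathrm{poly}(\Xi,t)$. With probability at least $\Pbb(\rank D=B)-\delta$, it returns all inputs and labels, up to order, with error at most $2^{-t}$.
\end{proposition}

In the other direction, counting dimensions gives the following.

\begin{proposition}\label{prop:converse}
Fix any $\theta$. If $nB>(n+1)m$, then almost every batch has the same gradient under \eqref{eqn:2layer} as infinitely many other batches. The same holds for any ReLU network with $P$ parameters if $nB>P$.
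\end{proposition}

Together with Theorem \ref{thm:rank}, these propositions locate the threshold.

\begin{theorem}\label{thm:threshold}
Let $\Delta\in(0,1]$ and $\vep\in(0,1)$. There are $c>0$ and $m_0$ such that the following holds for the NN in \eqref{eqn:2layer}, for all $m\ge m_0$ and all $n\ge2$.
\begin{enumerate}
\item[(a)] If $B\le(1-\vep)m$, then each $\Delta$-separated batch is determined with probability at least $1-e^{-cm}$. The algorithm of Proposition \ref{prop:alg} recovers it with probability at least $1-e^{-cm}-\delta$.
\item[(b)] If $B\ge(1+\vep)m$, then for every $\theta$ the determined $\Delta$-separated batches form a null set.
\end{enumerate}
\end{theorem}

If $\Delta$ is not fixed, Theorem \ref{thm:rank}(a) gives the conclusions of part (a) for every $m\ge44B/\Delta$, with $c=\Delta/176$.

\subsection{Gradient leakage of a deep NN}

We now take $L\ge3$, $\beta\in(0,1]$, and
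\begin{equation}\label{eqn:deep}
\phi_\theta(x)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_2\,\sigma(Vx+b))\big).
\end{equation}
Every hidden layer has width $m$, the output is scalar, and the $W_l$ have independent standard Gaussian entries. There are $P=m(n+2)+(L-2)m^2$ parameters.

Let $d_i^{(l)}\in\{0,1\}^m$ be the activation vector of sample $i$ in layer $l$. Let $\zeta_i^{(l)}$ be the gradient of $\phi_\theta(x_i)$ with respect to the preactivations of that layer. By the chain rule,
\[
B\,\nabla\Lcal_\Scal(\theta)=\sum_{i=1}^B\mathsf A_iz_i\eqqcolon\mathsf AZ ,
\]
where the linear map $\mathsf A_i:\R^{n+1}\to\R^P$ depends only on $\theta$ and the activation vectors of sample $i$. Its blocks for the first two layers are
\begin{equation}\label{eqn:blocks}
z\mapsto\zeta_i^{(1)}z^\top\qquad\text{and}\qquad z\mapsto\zeta_i^{(2)}\big(d_i^{(1)}\odot[V,b]z\big)^\top ,
\end{equation}
where $\odot$ is the entrywise product. Injectivity of $\mathsf A$ excludes other batches with the same activations. For generic data it excludes all other batches.

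\begin{proposition}\label{prop:local}
Fix any $\theta$. Almost every batch for which $\mathsf A$ is injective and all $\zeta_i^{(1)}$ are nonzero is determined.
\end{proposition}

To prove injectivity for $B>m$, we use one equation for each pair of neurons in adjacent layers.

\begin{lemma}\label{lem:product}
Suppose that the vectors $f_1,\dots,f_B$ can be partitioned into $\chi$ linearly independent sets. Let $E\in\{0,1\}^{m\times B}$ have i.i.d.\ rows with second moment matrix $\Gamma\succeq\lambda I$, and let $E_{\cdot i}$ be its columns. Then the matrices $E_{\cdot i}f_i^\top$, $i\in[B]$, are linearly independent with probability at least $1-Be^{-m\lambda/(2\chi)}$.
\end{lemma}

\begin{theorem}\label{thm:deep}
Let $\Delta\in(0,1]$ and $L\ge3$. There are $c>0$ and $m_0$ such that the following holds for the NN in \eqref{eqn:deep}. If $m\ge m_0$, $n\ge2$ and
\[
B\le c\,\frac{m(m+n)}{n\ln^{3/2}m},
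\]
then almost every $\Delta$-separated batch is determined with probability at least $1-1/m$. If $B>Lm(m+n)/n$, then for every $\theta$ the determined batches form a null set.
\end{theorem}

For example, let $n=\sqrt m$. A two-layer NN stops determining its batch at $B\approx m$. With one more layer, batches of size nearly $m^{3/2}$ are still determined.

\section{Discussion}

In the models studied here, averaging hides a separated batch only when there are nearly too few parameters to encode it. For two layers the boundary is $B=(1+o(1))m$, and an efficient algorithm reaches it. For deeper networks, a batch that exceeds both the width and the input dimension may still be determined.

These results have limits. They concern unit-norm inputs, a scalar output, the square loss and Gaussian initialization. The algorithm reads polynomially many bits of the gradient, so it is not an attack on floating-point or deliberately noised updates, and we report no experiments. The constant $m_0$ in Theorem \ref{thm:threshold} is very large, whereas the bound $m\ge44B/\Delta$ holds at every size. Theorem \ref{thm:deep} gives uniqueness only, so the algorithmic side of the question of \citet{wang} about depth remains open for $B\gg m$. It would also be interesting to remove its logarithm and to find the dependence on $L$.

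\appendix
\section{Appendix}
\subsection{Proofs of the results in Section 2}

We use the following pair of nearby neurons. Let $w,\tilde w$ be independent standard Gaussian vectors, let $0<\tau\le1/4$, and put $w_\pm=w\cos\tau\pm\tilde w\sin\tau$. Both $w_+$ and $w_-$ are standard Gaussian. Up to a null event, the set of exchanged samples is
\[
F\coloneqq\{i:d_i(w_+)\ne d_i(w_-)\}=\{i:|w\cdot a_i|<|\tilde w\cdot a_i|\tan\tau\}.
\]
For $i\ne k$ we have
\begin{equation}\label{eqn:flip}
\Pbb(i\in F)=\frac{2\tau}\pi,\qquad
\Pbb(i,k\in F)\le\frac{4\tan^2\tau}{2\pi\Delta}\,\E\big[|\tilde w\cdot a_i||\tilde w\cdot a_k|\big]\le\frac{\tau^2}\Delta .
\end{equation}
The equality follows from rotation invariance in the plane. The first inequality holds because the density of $(w\cdot a_i,w\cdot a_k)$ is at most $1/(2\pi\Delta)$.

\begin{proof}[Proof of Lemma \ref{lem:one}]
Let $I$ be the support of $c$. Take $\tau=\Delta/(4|I|)$ and $X=|F\cap I|$. Since $\mathbf 1[X=1]\ge X-X(X-1)$, \eqref{eqn:flip} gives
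\[
\Pbb(X=1)\ge\frac\Delta{2\pi}-\frac\Delta{16}\ge\frac\Delta{11}.
\]
If $X=1$, then $c\cdot d(w_+)-c\cdot d(w_-)=\pm c_i$ for some $i\in I$, so one of the two terms is nonzero. Both terms have the law of $c\cdot d(w)$, and a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:slab}]
We condition on a few common directions and apply the second moment method. The constant $K$ and an integer $\ell$ are chosen at the end. Assume $N\ge\max\{K,2(1+4/\Delta)^\ell\}$, and put $t=K/N\le1$.

Let $\Ucal$ be the span of the top $\ell$ eigenvectors of $N^{-1}\sum_ia_ia_i^\top$, or the whole space if its dimension is smaller. Let $a_i'$ be the projection of $a_i$ on $\Ucal^\perp$. The matrix $N^{-1}\sum_ia_i'a_i'^\top$ has trace at most $1$ and operator norm at most $1/\ell$. Its squared Frobenius norm $N^{-2}\sum_{i,k}(a_i'\cdot a_k')^2$ is therefore at most $1/\ell$, and
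\begin{equation}\label{eqn:corr}
\sum_{i,k}|a_i'\cdot a_k'|\le N^2/\sqrt\ell .
\end{equation}
Let $I=\{i:\|a_i'\|\ge\Delta/4\}$. Since $\|a_i-a_k\|\ge\Delta$, the projections on $\Ucal$ of the vectors outside $I$ are at least $\Delta/2$ apart. By volume there are at most $(1+4/\Delta)^\ell$ of them, so $|I|\ge N/2$. Put $X_i=\mathbf 1[|w\cdot a_i|\le t]$ and $X=\sum_{i\in I}X_i$. Let $w_\Ucal$ be the projection of $w$ on $\Ucal$.

\emph{Variance.} For distinct $i,k\in I$, let $\rho=a_i'\cdot a_k'/(\|a_i'\|\|a_k'\|)$. We claim that
\[
\E\operatorname{Cov}(X_i,X_k\mid w_\Ucal)\le C_\Delta t^2|a_i'\cdot a_k'| .
\]
If $|\rho|\le1/2$, the standard bivariate normal densities with correlations $\rho$ and $0$ differ by at most $C|\rho|$ everywhere, because the derivative in $\rho$ is uniformly bounded on this range. Integrating over a rectangle of area $4t^2/(\|a_i'\|\|a_k'\|)$ gives the claim. If $|\rho|>1/2$, then $|a_i'\cdot a_k'|\ge\Delta^2/32$, while the left side is at most $\E X_iX_k\le4t^2/(2\pi\Delta)$. The claim follows again. Together with \eqref{eqn:corr} and $\E X_i\le t$, it gives
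\[
\E\operatorname{Var}(X\mid w_\Ucal)\le K+C_\Delta K^2/\sqrt\ell .
\]

\emph{Mean.} Let $R=2/\sqrt\eta$. The expected fraction of $i\in I$ with $|w_\Ucal\cdot a_i|>R$ is at most $\eta/4$. So with probability at least $1-\eta/2$, at least $N/4$ indices $i\in I$ have $|w_\Ucal\cdot a_i|\le R$. For each of them, $w\cdot a_i$ is conditionally normal with mean in $[-R,R]$ and standard deviation in $[\Delta/4,1]$. Thus
\[
\E[X_i\mid w_\Ucal]\ge2t(2\pi)^{-1/2}e^{-8(R+1)^2/\Delta^2}\eqqcolon4c_0t ,
\]
and $\E[X\mid w_\Ucal]\ge c_0K$ on this event. The constant $c_0$ depends only on $\Delta$ and $\eta$.

The conditional Chebyshev inequality now yields
\[
\Pbb(X=0)\le\frac\eta2+\frac1{c_0^2K}+\frac{C_\Delta}{c_0^2\sqrt\ell},
\]
which is at most $\eta$ for large $K$ and $\ell$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:many}]
Let $\Pi$ be the orthogonal projection on $\Kcal$, and let $I=\{i:\Pi_{ii}\ge\alpha/2\}$. From $\alpha B\le\tr\Pi\le|I|+\alpha B/2$ we get $|I|\ge\alpha B/2$. Take $\tau=B^{-4/5}$, and let $\Omega$ be the event $\Pi d(w_+)=\Pi d(w_-)=0$.

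With $\rho=\cos2\tau\ge0$, the pair $w_\pm$ has the law of $\sqrt\rho\,\xi_0+\sqrt{1-\rho}\,\xi_\pm$ for independent standard Gaussian vectors $\xi_0,\xi_+,\xi_-$. Conditioning on $\xi_0$ and using Jensen's inequality,
\[
\Pbb(\Pi d(w)=0)^2\le\Pbb(\Omega).
\]

The vector $d(w_+)-d(w_-)$ has entries $\pm1$ on $F$ and $0$ elsewhere. On $\Omega$ it is annihilated by $\Pi$. If moreover $i\in F\cap I$, the $i$-th coordinate of this identity gives $\alpha/2\le\Pi_{ii}\le\sum_{k\in F\setminus\{i\}}|\Pi_{ik}|$. Also $\sum_{i,k}|\Pi_{ik}|\le B\|\Pi\|_F\le B^{3/2}$. By Markov's inequality and \eqref{eqn:flip},
\[
\Pbb(\Omega,\ F\cap I\ne\emptyset)\le\frac2\alpha\sum_{i\ne k}|\Pi_{ik}|\,\Pbb(i,k\in F)\le\frac{2}{\alpha\Delta B^{1/10}} .
\]

Apply Lemma \ref{lem:slab} to $(a_i)_{i\in I}$ with $\eta^2/2$ in place of $\eta$. Outside an event of probability $\eta^2/2$, we can select $i\in I$, as a function of $w$, with $|w\cdot a_i|\le K/|I|$. This index lies in $F$ unless $|\tilde w\cdot a_i|\le K/(|I|\tau)$. Since $\tilde w$ is independent of $w$,
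\[
\Pbb(F\cap I=\emptyset)\le\frac{\eta^2}2+\frac{2K}{\alpha B^{1/5}} .
\]
Hence $\Pbb(\Omega)\le\eta^2$ for large $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
Put $\kappa=\Delta/22$. Reveal the rows of $D$ one at a time, and let $\Kcal$ be the kernel of the rows revealed so far. While $\Kcal\ne\{0\}$, Lemma \ref{lem:one} shows that the next row lowers $\dim\Kcal$ with conditional probability at least $\kappa$. For $B\le\kappa m/2$, the Chernoff bound gives
\[
\Pbb(\rank D<B)\le\Pbb(\mathrm{Bin}(m,\kappa)<B)\le e^{-\kappa m/8},
\]
which is (a).

For (b) we may assume $B>\kappa m/2$, so that $B$ is large. Apply Lemma \ref{lem:many} with $\alpha=\vep\kappa/8$ and $\eta=\vep/4$. While $\dim\Kcal\ge\alpha B$, each row lowers the dimension with conditional probability at least $1-\vep/4$. Let $m_1=\lceil(1-\vep/2)m\rceil$, so that $(1-\vep/4)m_1\ge B+\vep m/4$. By Hoeffding's inequality, $\dim\Kcal<\alpha B$ after $m_1$ rows, except with probability $e^{-\vep^2m/8}$.

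For large $m$, at least $\vep m/4$ rows remain, and $\kappa\vep m/4\ge2\alpha B$. As in (a), these rows reduce $\Kcal$ to $\{0\}$ except with probability $e^{-\kappa\vep m/32}$.
\end{proof}

\subsection{Proofs of the results for two-layer networks}

We write $E_J$ for the submatrix of $E$ with rows in $J$. If a binary $B\times B$ matrix is invertible, the entries of its adjugate and of its inverse are at most $(B-1)!$ in absolute value.

\begin{proof}[Proof of Lemma \ref{lem:relation}]
Let $Q=\lfloor4^NH/\gamma\rfloor+1$, and compute $\nu\in\Z^N$ with $\|\nu-Q\xi\|_\infty\le1$. Apply Theorem \ref{thm:lll} to the lattice $\{(c,c\cdot\nu):c\in\Z^N\}$. Let $k$ be the largest index with $\|\mathbf b_k^\ast\|\le\sqrt{N+1}\,H$, or $0$ if there is none. List the $c$-parts of $\mathbf b_1,\dots,\mathbf b_k$.

These lattice vectors have length at most $2^{(N-1)/2}\sqrt{N+1}\,H\le2^NH$. Hence $|c\cdot\xi|\le(1+\sqrt N)2^NH/Q<\gamma$, which proves (i). A vector $c$ as in (ii) gives a lattice vector of length at most $\sqrt{N+1}\,H$. If its last nonzero coefficient in the reduced basis has index $s$, then its length is at least $\|\mathbf b_s^\ast\|$. Thus $s\le k$, which proves (ii).
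\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:generic}]
Fix $E\in\{0,1\}^{m\times B}$ of rank $B$, and a set $J$ with $E_J$ invertible. Define polynomials in the Gaussian variables $(u_j,w_j)_{j\in[m]}$ by
\[
r_i^E=\sum_ju_jE_{ji}\,w_j\cdot\hat x_i-y_i .
\]
They equal $r_i$ on the event $D=E$. We bound $L^2$ norms from below using the following fact. Multilinear monomials are orthonormal, and a multilinear monomial of top degree is orthogonal to all other monomials of the polynomial.

In $Q_c=\sum_ic_ir_i^E$, the monomials $u_jw_{jp}$, $p\in[n+1]$, have coefficient vector $\sum_iE_{ji}c_i\hat x_i$. Its norm is at most $\|Q_c\|_{L^2}$. Inverting $E_J$ gives $\|c_i\hat x_i\|\le B!\,\|Q_c\|_{L^2}$ for each $i$. Therefore $\|Q_c\|_{L^2}\ge1/B!$.

Next let $\hat A$ be symmetric with zero diagonal and $\hat A_{ik}=A_{ik}(1-x_i\cdot x_k)$ for $i<k$. Put $Q_A=\sum_{i<k}\hat A_{ik}r_i^Er_k^E$ and
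\[
C^{jl}=\sum_{i,k}E_{ji}E_{lk}\hat A_{ik}\,\hat x_i\hat x_k^\top .
\]
For $j\ne l$, the $(p,p')$ entry of $C^{jl}$ is the coefficient of $u_ju_lw_{jp}w_{lp'}$ in $Q_A$, so $\|C^{jl}\|_F\le\|Q_A\|_{L^2}$. For $j=l$, the matrix $C^{jl}$ is symmetric. In both cases $\|C^{jl}-(C^{jl})^\top\|_F\le2\|Q_A\|_{L^2}$. Inverting $E_J$ in both indices gives
\[
|\hat A_{ik}|\,\|\hat x_i\hat x_k^\top-\hat x_k\hat x_i^\top\|_F\le2(B!)^2\|Q_A\|_{L^2}.
\]
For $i\ne k$, the Frobenius norm on the left is at least $\sqrt2\Delta$, and $1-x_i\cdot x_k\ge1-a_i\cdot a_k\ge\Delta^2/2$. Hence $\|Q_A\|_{L^2}\ge\Delta^3/(3(B!)^2)$.

Apply Theorem \ref{thm:cw} to these fixed polynomials, without conditioning on $D$. A union bound over at most $2^{mB}$ matrices $E$ and $2(2R+1)^{B^2}$ arrays gives the estimate. For the last assertion, let $\gamma\to0$ for each $R$ and clear denominators.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:unique}]
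Assume that $\rank D=B$, that all $u_j\ne0$, and that the last assertion of Lemma \ref{lem:generic} holds. Let $\Scal'$ have the same gradient, with corresponding $D',Z',r'$. By \eqref{eqn:factor}, $D'Z'=DZ$. The last column reads $D'r'=Dr$.

If $c$ is rational and $D'^\top c=0$, then $(D^\top c)\cdot r=0$, so $D^\top c=0$. Since $\ker D'^\top$ has a rational basis, $\col D\subset\col D'$. Thus $D'$ has rank $B$ and $D=D'T$ for an invertible rational matrix $T$. It follows that $Z'=TZ$.

Let $(t_i)$ be a row of $T$. The corresponding row of $Z'$ lies on $\Ccal$, so
\[
0=q\Big(\sum_it_iz_i,\sum_it_iz_i\Big)=2\sum_{i<k}t_it_k\,q(z_i,z_k).
\]
Therefore $t_it_k=0$ for all $i<k$. As $T$ is invertible, it has exactly one nonzero entry in each row and column. The columns of $D$ and $D'$ are nonzero and binary, so these entries equal $1$. Hence $Z'$ is a row permutation of $Z$. Finally $r_i\ne0$, so $z_i$ determines $r_i$, then $x_i$, and then $y_i=\phi_\theta(x_i)-r_i$.
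\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alg}]
We may assume $B\le m$. Put $H=((B+1)!)^2$ and $R=2^{m^2+1}m^2H$. By Lemma \ref{lem:generic} and Gaussian estimates, we can choose $\gamma=2^{-\mathrm{poly}(\Xi)}$ so that the following event has probability at least $\Pbb(\rank D=B)-\delta$:
\[
\rank D=B,\qquad\theta\text{ is $(R,\gamma)$-generic},\qquad\min_j|u_j|\ge\gamma,\qquad\|\theta\|\le1/\gamma .
\]
We work on this event. The vectors $g_j$ are obtained from \eqref{eqn:factor}. The choice of $R$ ensures that the integer arrays to which we apply \eqref{eqn:generic} have entries in $[-R,R]$.

\emph{Step 1: find $B$ independent neurons.} Apply Lemma \ref{lem:relation} to $Dr\in\R^m$, the vector of last coordinates of the $g_j$. Each listed $c$ has $|(D^\top c)\cdot r|<\gamma$, so $D^\top c=0$. By Cramer's rule, $\ker D^\top$ has a basis of integer vectors of norm at most $(B+1)!$. Hence the list spans $\ker D^\top$. Bring it to row echelon form, and let $J$ be the set of the $B$ non-pivot coordinates. No nonzero vector of $\ker D^\top$ is supported in $J$, so the still unknown matrix $E\coloneqq D_J$ is invertible.

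\emph{Step 2: find the quadratic relations.} Apply Lemma \ref{lem:relation} to $\xi=(q(g_j,g_l))_{j,l\in J}$. For $M\in\Z^{J\times J}$,
\[
M\cdot\xi=\sum_{i<k}\big(E^\top(M+M^\top)E\big)_{ik}\,q(z_i,z_k).
\]
By \eqref{eqn:generic}, each listed $M$ has $M+M^\top$ in the $B$-dimensional space
\[
\Mcal=\{S=S^\top:E^\top SE\text{ is diagonal}\}.
\]
Conversely, let $t_i^\top$ be the $i$-th row of the adjugate of $E$. The matrices $t_it_i^\top$ are integral, have norm at most $H$, and form a basis of $\Mcal$. They satisfy $t_it_i^\top\cdot\xi=0$. So the symmetrized list spans $\Mcal$, and we extract a basis $S_1,\dots,S_B$.

\emph{Step 3: find $E$.} Put $S(s)=\sum_ls^{l-1}S_l$. Then $E^\top S(s)E=\diag(p_1(s),\dots,p_B(s))$, where the $p_i$ are linearly independent polynomials of degree less than $B$. By counting roots, some $s_0\in[B^2]$ makes $S(s_0)$ invertible, and then some $s\in[B^3]$ makes the ratios $p_i(s)/p_i(s_0)$ distinct. We have
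\[
S(s_0)^{-1}S(s)=E\,\diag\big(p_i(s)/p_i(s_0)\big)\,E^{-1}.
\]
We find $s_0$, $s$ and these rational eigenvalues by trying all values and factoring the characteristic polynomial. The eigenvectors are multiples of the columns of $E$. Scaling their nonzero entries to $1$ gives $E$ exactly, up to the order of its columns.

\emph{Step 4: find the batch.} Compute $Z=E^{-1}(DZ)_J$. Read $r_i$ and $x_i$ from $z_i$, and set $y_i=\phi_\theta(x_i)-r_i$.

Rounding affects only the inputs to Lemma \ref{lem:relation} and Step 4. These quantities come from the data through a bounded number of rounds of sums, products, ReLUs, and divisions by $u_j$ or $r_i$. All numbers involved are at most $2^{\mathrm{poly}(\Xi)}$ in absolute value, and $|u_j|,|r_i|\ge\gamma$. Errors therefore grow by a factor of at most $2^{\mathrm{poly}(\Xi)}$. All other steps are exact rational computations that take polynomial time.
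\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:converse}]
The activation vectors are constant on the pieces of a finite semialgebraic partition of the sphere. So the batches near which they are constant form an open set of full measure in the $nB$-dimensional manifold $\Zcal^B$.

On each connected component of this set, the map $\Scal\mapsto DZ\in\R^{m(n+1)}$ is real analytic. Its differential attains its maximal rank on the component outside a closed null set. At every other point, the constant rank theorem shows that the fiber contains a manifold of dimension at least $nB-(n+1)m>0$. By \eqref{eqn:factor}, all batches in this fiber have the same gradient. For a general network, apply the same argument to $\Scal\mapsto\nabla\Lcal_\Scal(\theta)\in\R^P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Part (a) combines Theorem \ref{thm:rank}(b) with Propositions \ref{prop:unique} and \ref{prop:alg}. For (b), a $\Delta$-separated batch has $B\le(1+2/\Delta)^{n+1}$ by volume. Since $B\ge m_0$, a large $m_0$ forces $n>1/\vep$. Then $nB\ge n(1+\vep)m>(n+1)m$, and Proposition \ref{prop:converse} applies.
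\end{proof}

\subsection{Proofs of the results for deep networks}

\begin{proof}[Proof of Proposition \ref{prop:local}]
A polynomial in $Z$ that is not identically zero on $\Ccal^B$ vanishes only on a null set of batches. Indeed, it is a nonzero analytic function of $(x_i,r_i)_{i\in[B]}$ on a connected manifold, and the change of variables $(x_i,y_i)\mapsto(x_i,r_i)$ preserves measure. In particular we may assume that all $r_i\ne0$.

For fixed $\theta$ there are finitely many possible maps $\mathsf A$. It therefore suffices to fix the map $\mathsf A$ of the batch and the map $\mathsf A'$ of a competitor, and to study the equation $\mathsf A'Z'=\mathsf AZ$ with $Z'\in\Ccal^B$.

Suppose that $\col\mathsf A\not\subset\col\mathsf A'$. Then the equation forces a nonzero linear form in $Z$ to vanish. Since $\Ccal^B$ spans $\R^{B\times(n+1)}$, this happens only on a null set.

Otherwise $\mathsf A'$ is injective, $\mathsf A=\mathsf A'T$ for an invertible $T$, and $Z'=TZ$. Write $z_l'=\sum_iT_{li}z_i$ with square blocks $T_{li}$ of size $n+1$. Each $q(z_l',z_l')$ is a polynomial in $Z$ that must vanish. After discarding a null set, we may assume that it vanishes on all of $\Ccal^B$.

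A quadratic form that vanishes on $\Ccal$ is a multiple of $q$, as one sees by evaluating it at $(\pm x,1)$ for unit $x$. Taking first one and then two of the $z_i$ to be nonzero, we obtain
\[
T_{li}^\top\Lambda T_{li}=c_{li}\Lambda,\qquad T_{li}^\top\Lambda T_{lk}=0\quad(i\ne k)
\]
for some scalars $c_{li}$. If $c_{li}=0$ for all $i$, then $q$ vanishes on the range of the $l$-th block row of $T$. This is impossible, since that range is $\R^{n+1}$. So some $T_{li}$ is invertible, and the second identity makes the other blocks in its row zero. As $T$ is invertible, $l\mapsto i$ is a permutation, and $\mathsf A_i=\mathsf A_l'T_{li}$.

The first block in \eqref{eqn:blocks} now gives $\zeta_i^{(1)}z^\top=\zeta_l'^{(1)}(T_{li}z)^\top$ for all $z$. Since $\zeta_i^{(1)}\ne0$, the matrix $T_{li}$ is a nonzero multiple of the identity. Hence $z_l'$ is a nonzero multiple of $z_i$, and $x_l'=x_i$. This implies $\mathsf A_l'=\mathsf A_i$, so $T_{li}=I$. Thus $z_l'=z_i$ and $y_l'=y_i$.
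\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:product}]
We work in the span of the $f_i$ and first rescale them. Extend each of the $\chi$ sets to a basis chosen from the $f_i$. Let $p_i\ge1/\chi$ be the fraction of these bases that contain the index $i$. For $t\in\R^B$ put
\[
\Sigma(t)=\sum_ie^{t_i}f_if_i^\top,\qquad\Phi(t)=\ln\det\Sigma(t)-\sum_ip_it_i .
\]
By the Cauchy--Binet formula, $\ln\det\Sigma(t)\ge\sum_{i\in I}t_i-C$ for each of the $\chi$ bases $I$, with $C$ independent of $t$. Averaging over the bases shows that $\Phi$ is bounded below. A smooth function that is bounded below has points with arbitrarily small gradient. With $\tilde f_i=e^{t_i/2}\Sigma(t)^{-1/2}f_i$, we have $\partial_i\Phi=\|\tilde f_i\|^2-p_i$. We can therefore choose $t$ such that
\[
\sum_i\tilde f_i\tilde f_i^\top=I,\qquad\|\tilde f_i\|^2\ge\frac1{2\chi}\quad\text{for all }i .
\]
Replacing $f_i$ by $\tilde f_i$ does not affect the claimed independence. Let $\tilde F$ have columns $\tilde f_i$, so that its operator norm is $1$.

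Let $\Kcal_j$ be the space of $c\in\R^B$ such that the first $j$ rows of $\sum_ic_iE_{\cdot i}\tilde f_i^\top$ vanish. Let $\Pi$ be the orthogonal projection on $\Kcal_j$, and let $e$ be row $j+1$ of $E$. The matrix $M=\tilde F\diag(e)\Pi$ has operator norm at most $1$, so
\[
\dim\Kcal_j-\dim\Kcal_{j+1}=\rank M\ge\|M\|_F^2 .
\]
By the Schur product theorem, $\Gamma\odot\tilde F^\top\tilde F\succeq\lambda I\odot\tilde F^\top\tilde F\succeq\frac\lambda{2\chi}I$. Hence
\[
\E\big[\|M\|_F^2\mid\Kcal_j\big]=\tr\big(\Pi(\Gamma\odot\tilde F^\top\tilde F)\big)\ge\frac\lambda{2\chi}\dim\Kcal_j .
\]
It follows that $\Pbb(\Kcal_m\ne\{0\})\le\E\dim\Kcal_m\le B(1-\lambda/(2\chi))^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:deep}]
The second assertion follows from Proposition \ref{prop:converse}, because $P\le Lm(m+n)$. For the first, fix a $\Delta$-separated batch. Put $m'=\lfloor m/(n+1)\rfloor$, and choose disjoint sets $J_1,\dots,J_{n+1}\subset[m]$ of size $m'$. Since $(m+n)/n\le2m'+3$, for small $c$ we have
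\begin{equation}\label{eqn:Bbound}
B\le c\,m(2m'+3)/\ln^{3/2}m\le m^2 .
\end{equation}

\emph{Step 1: reduction to activation vectors.} A hidden layer with nonzero input is entirely inactive with probability $2^{-m}$. So all $d_i^{(l)}$ are nonzero, except with probability $BL2^{-m}$. Consider the following two conditions.
\begin{enumerate}
\item[(I)] The first-layer activation matrix $D$ has rank $B$.
\item[(II)] For each $p\in[n+1]$, the matrices $d_i^{(2)}(d_i^{(1)}|_{J_p})^\top$, $i\in[B]$, are linearly independent.
\end{enumerate}
Hold fixed a family of nonzero activation vectors satisfying (I) or (II). The entries of $\mathsf A$ and of $\zeta_i^{(1)}$ are then polynomials in $\theta$. Evaluate them at the point where all entries of $W_2,\dots,W_L$ equal $1$, the rows of $[V,b]$ in $J_p$ equal the $p$-th coordinate vector, and its other rows are zero. This point need not produce the fixed activations.

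At this point each $\zeta_i^{(l)}$ is a positive multiple of $d_i^{(l)}$. Under (I), the first block in \eqref{eqn:blocks} makes $\mathsf A$ injective. Under (II), the columns $J_p$ of the second block of $\mathsf AZ$ equal
\[
\sum_i\pi_i\,z_{ip}\,d_i^{(2)}(d_i^{(1)}|_{J_p})^\top\qquad\text{with }\pi_i>0,
\]
so $\mathsf A$ is injective again. Thus a minor of $\mathsf A$ of order $B(n+1)$, and an entry of each $\zeta_i^{(1)}$, are nonzero polynomials.

There are finitely many families, and $\theta$ has a density because $\beta>0$. So almost surely none of these polynomials vanishes at $\theta$. The pairs $(\theta,\Scal)$ that satisfy the hypotheses of Proposition \ref{prop:local} but not its conclusion form a semialgebraic, hence measurable, set. By that proposition and Fubini's theorem, for almost every batch they have probability zero. It remains to show that (I) or (II) holds with probability at least $1-1/(2m)$.

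Put $C_1=880/\Delta$. If $m'<C_1\ln m$, then \eqref{eqn:Bbound} gives $B\le\Delta m/44$ for large $m$, and Theorem \ref{thm:rank}(a) gives (I). We assume from now on that $m'\ge C_1\ln m$, and we prove (II). Note that $n+1\le m$.

\emph{Step 2: the first layer.} Split the batch into $\chi$ groups of size at most $\lfloor\Delta m'/44\rfloor$. By \eqref{eqn:Bbound} we can take
\[
\chi\le1+\frac{440\,c\,m}{\Delta\ln^{3/2}m},\qquad\chi\le B .
\]
Apply Theorem \ref{thm:rank}(a) to each group and each $J_p$. Except with probability $(n+1)\chi e^{-\Delta m'/176}\le m^{-2}$, the vectors $d_i^{(1)}|_{J_p}$ are linearly independent within each group, for every $p$.

\emph{Step 3: the second layer.} The input of the second layer on sample $i$ is a positive multiple of $h_i=(\sigma(w_j\cdot a_i))_{j\in[m]}$. For $i\ne k$ write $a_i=\rho a_k+\sqrt{1-\rho^2}\,a^\perp$, with $a^\perp$ a unit vector orthogonal to $a_k$. The event
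\[
-1\le w\cdot a_k\le0,\qquad w\cdot a^\perp\ge2/\Delta
\]
has a probability $p_\Delta>0$ that depends only on $\Delta$. On it, $\sigma(w\cdot a_k)=0$ and $\sigma(w\cdot a_i)\ge1$. Except with probability exponentially small in $m$, it occurs for at least $p_\Delta m/2$ neurons for every pair $(i,k)$, and $\|h_i\|^2\le2m$ for every $i$. The squared distance from $h_i$ to the line through $h_k$ is then at least $p_\Delta m/2$. So the vectors $h_i/\|h_i\|$ are $\Delta'$-separated with $\Delta'=\sqrt{p_\Delta}/2$.

Condition on a first layer with the properties found in Steps 2 and 3, and let $G$ be the Gram matrix of these unit vectors. The matrix with columns $d_i^{(2)}$ has i.i.d.\ rows, whose second moment matrix is
\[
\Gamma_{ik}=\frac14+\frac{\arcsin G_{ik}}{2\pi}.
\]
Write $\arcsin s=\sum_{\ell\text{ odd}}\alpha_\ell s^\ell$, where $\alpha_\ell\ge c'\ell^{-3/2}$ for an absolute constant $c'>0$. Every entrywise power $G^{\odot\ell}$ is positive semidefinite. For $\ell\ge2\ln(2B)/\Delta'^2$, its off-diagonal entries are at most $1/(2B)$ in absolute value, so $G^{\odot\ell}\succeq I/2$. Summing over these $\ell$ and using $B\le m^2$ gives $\Gamma\succeq\lambda I$ with $\lambda=c_\Delta/\sqrt{\ln m}$.

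For small $c$ and large $m$ we thus have $m\lambda/(2\chi)\ge5\ln m$. Apply Lemma \ref{lem:product} with $f_i=d_i^{(1)}|_{J_p}$ for each $p$. Condition (II) fails with conditional probability at most $(n+1)Bm^{-5}\le m^{-2}$. The failure probabilities in Steps 2 and 3 add up to less than $1/(2m)$ for large $m$.
\end{proof}

\end{document}
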